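# Minimizers of degenerate U-processes: inverse subordinators and domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferger showed that the normalized minimizer of a convex U-process can only converge to a law from one of Smirnov's four classes, provided the first Hoeffding projection of the score does not vanish. We determine what replaces these classes when the first projection vanishes and the second does not. Apart from two-point laws, the limits are exactly the signed powers of the time at which a subordinator passes an independent level from the second Wiener chaos. Every non-zero subordinator occurs, and the mean function determines neither the limit nor the rate. We give necessary and sufficient conditions for convergence in terms of a local Laplace exponent. We also give a spectral condition, sharp for trace class kernels, under which the limit law determines the subordinator.

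**Keywords:** M-estimators, degenerate U-statistics, subordinators, domains of attraction.

## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$ on a measurable space $S$. Fix $l\ge2$ and put $\mathbf X=(X_1,\ldots,X_l)$. For a symmetric kernel $k$ on $S^l$ write
$$\mathbb U_n[k]:=\binom nl^{-1}\sum_{1\le i_1<\cdots<i_l\le n}k(X_{i_1},\ldots,X_{i_l}).$$
Suppose that $h(\mathbf x,t)$ is symmetric and measurable in $\mathbf x\in S^l$, and convex and coercive in $t\in\mathbb R$. Its one-sided derivatives in $t$ are denoted by $D^\pm h$. Let $m_n$ be any measurable minimizer of the U-process $U_n(t):=\mathbb U_n[h(\cdot,t)]$, and let $H_n$ be the distribution function of $m_n$.

We keep the following assumptions of Ferger [6], with his labels.

- **(A0)** $\mathbb E|D^\pm h(\mathbf X,t)|<\infty$ for all $t$. Put $V(t):=\mathbb E[D^+h(\mathbf X,t)]$.
- **(A1)** $V(m-)=0=V(m)$ for a given point $m$.
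- **(A2)** The score $K:=D^+h(\cdot,m)$ is square integrable.
- **(A4)** $\Delta_t:=|D^+h(\cdot,m+t)-K|$ is square integrable for some $t<0$ and some $t>0$.

Let $K_1(x):=\mathbb E[K(x,X_2,\ldots,X_l)]$ and $K_2(x,y):=\mathbb E[K(x,y,X_3,\ldots,X_l)]$. Ferger's remaining assumption (A3) is that $K_1\neq0$ in $L^2(P)$. Under it, he proves that the convergence of $(m_n-m)/a_n$ is governed by that of $\sqrt n\,V(m+a_nx)$, and that the limits form the four classes of Smirnov [16].

Symmetry can easily destroy (A3). It fails, for instance, for the median of the products $X_iX_j$ of continuous data symmetric about zero. We ask which limits are then possible. Throughout, we assume (A0), (A1), (A2), (A4) and

- **(A3′)** $K_1=0$ in $L^2(P)$ and $K_2\ne0$ in $L^2(P^2)$.

For $l=2$, the only case outside (A3) and (A3′) is $K=0$, in which $m$ itself minimizes every $U_n$ almost surely. For $l\ge3$, kernels with $K_1=K_2=0$ are not treated here.

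Let $\mu_1,\mu_2,\ldots$ be the non-zero eigenvalues, repeated according to multiplicity, of the integral operator on $L^2(P)$ with kernel $-\binom l2K_2$. With independent standard normal variables $Z_j$, put
$$T:=\sum_j\mu_j(Z_j^2-1),\qquad p_\pm:=\mathbb P(\pm T>0).$$
The variable $T$ is centered and has a density, so $p_\pm>0$ and $p_-+p_+=1$.

Let $\mathcal B$ be the set of Bernstein functions
$$\Psi(\lambda)=b\lambda+\int_{(0,\infty]}(1-e^{-\lambda y})\,\nu(dy),\qquad \lambda>0,\tag{1}$$
where $b\ge0$ and $\int\min(y,1)\,\nu(dy)<\infty$. Each $\Psi$ is the Laplace exponent of a subordinator $\xi^\Psi$, that is, $\mathbb E\exp(-\lambda\xi_s^\Psi)=e^{-s\Psi(\lambda)}$. A jump to $\infty$ (killing) is allowed. We add the function $\Psi\equiv\infty$, with $\xi^\infty_s=\infty$ for $s>0$, and call the enlarged set $\overline{\mathcal B}$. Convergence of exponents means pointwise convergence on $(0,\infty)$. Subordinators are always taken independent of $T$.

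Below, $(a_n)$ is a positive null sequence and $C_H$ is the set of continuity points of $H$.

**Theorem 1.** *Suppose that*
$$H_n(m+a_nx)\to H(x)\qquad\forall\,x\in C_H,\tag{2}$$
*where $H$ is a distribution function other than that of the point mass at $0$. Then $H$ lies in exactly one of the following classes.*

$$\textbf{class 1:}\quad H(x)=\begin{cases}0,&x<0,\\ \mathbb P(T\le\xi^+_{x^\alpha}),&x>0.\end{cases}$$

$$\textbf{class 2:}\quad H(x)=\begin{cases}\mathbb P(T\le-\xi^-_{|x|^\alpha}),&x<0,\\ 1,&x>0.\end{cases}$$

$$\textbf{class 3:}\quad H(x)=\begin{cases}\mathbb P(T\le-\xi^-_{|x|^\alpha}),&x<0,\\ \mathbb P(T\le\xi^+_{x^\alpha}),&x>0.\end{cases}$$

$$\textbf{class 4:}\quad H(x)=\begin{cases}0,&x<-c_1,\\ p_-,&-c_1<x<c_2,\\ 1,&x>c_2.\end{cases}$$

*Here $\alpha>0$, the $\xi^\pm$ are subordinators with exponents $\Psi_\pm\in\mathcal B\setminus\{0\}$, and $c_1,c_2\ge0$ are not both zero. The sequence $(a_n)$ is regularly varying, with index $-1/\alpha$ in classes 1–3 and index $0$ in class 4.*

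*Conversely, every member of these classes is the limit in (2) for some pair $(P,h)$ that satisfies our assumptions and has the same $l$ and the same $(\mu_j)$.*

Put $\Psi_-:=\infty$ in class 1 and $\Psi_+:=\infty$ in class 2. In classes 1–3 the limit variable is then an inverse subordinator evaluated at $|T|$, raised to a signed power:
$$Y=\pm\big(\inf\{s>0:\xi_s^\pm\ge|T|\}\big)^{1/\alpha}\quad\text{on }\{\pm T>0\}.$$
Pure drifts give Smirnov's formulas with $T$ in place of a normal variable. Subordinators with jumps have no counterpart under (A3).

To decide which limit occurs, $V$ has to be replaced by a finer object. For small $t\ne0$ define
$$d_t(x):=\mathbb E[\Delta_t(x,X_2,\ldots,X_l)],\qquad g_t:=l\,d_t-(l-1)|V(m+t)|,$$
$$\Lambda_t(\lambda):=\mathbb E\big[1-e^{-\lambda g_t(X_1)}\big],\qquad v(t):=\Lambda_t(1).$$
For $x\neq0$, let $\delta(x):=|x|^\alpha\Psi_{\operatorname{sign}x}$ in classes 1–3. In class 4, let $\delta(x):=0$ on $(-c_1,c_2)$ and $\delta(x):=\infty$ outside $[-c_1,c_2]$. Put
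$$Q_\pm(\Psi):=\mathbb P(0<\pm T\le\xi_1^\Psi),\qquad\Psi\in\overline{\mathcal B},$$
and write $\Psi\sim_\pm\Theta$ if $Q_\pm(s\Psi)=Q_\pm(s\Theta)$ for all $s>0$. Finally, consider the spectral conditions

- **(S$_\pm$)** Among the $\mu_j$ of sign $\pm$, one has odd multiplicity, or their sum diverges.

**Theorem 2.** *Let $H$ belong to one of the four classes.*

*(a) The convergence (2) holds if and only if, for every $x\in C_H\setminus\{0\}$, each limit point $\Theta$ of $(n\Lambda_{a_nx})$ satisfies $\Theta\sim_{\operatorname{sign}x}\delta(x)$.*

*(b) Assume* (S$_+$) *in classes 1 and 3, and* (S$_-$) *in classes 2 and 3. Nothing is required in class 4. Then (2) is equivalent to*
$$n\Lambda_{a_nx}\to\delta(x)\qquad\forall\,x\in C_H\setminus\{0\}.\tag{3}$$

Square-root asymptotics for convex M-estimators go back to Huber [9]. See Hjort and Pollard [8] for the general convexity argument, and Bose [3] and Brunel [4] for U-processes. In the situation (A3′), such results give only the limit zero. The non-standard limits of Smirnov [16], Knight [10] and Ferger [6] are still functions of a Gaussian variable. The variable $T$ comes from the limit theorem for degenerate U-statistics of Gregory [7] and Serfling [14]. Arcones [1] showed that the local variance of a U-process at a quantile governs the order of the Bahadur–Kiefer remainder. Under (A3′), local fluctuations enter the limit law itself. Inverse subordinators are familiar as limits of passage times of triangular arrays; see Meerschaert and Scheffler [11].

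From [16] and [6] we take the reduction of $\{m_n\le t\}$ to the sign of $D^+U_n(t)$, and the comparison of different sample sizes. Their functional equation is not available here, since a value of $H$ does not determine a Laplace exponent. We use instead a linearization of $Q_\pm$ at $\Psi=0$.

Section 2 contains the proof of Theorem 1. Section 3 proves Theorem 2 and describes the domains of attraction without reference to $(a_n)$. Section 4 treats differentiable $V$, and Section 5 gives examples. The analytic facts about $Q_\pm$ are proved in Section 6.

## 2 Proof of Theorem 1

As $t\to0$ from either side, $\Delta_t$ decreases. Its limit is non-negative and has mean zero by (A1). Hence (A4) gives $\|\Delta_t\|_2\to0$. Moreover,
$$\mathbb E\Delta_t=\mathbb Ed_t=\mathbb Eg_t=|V(m+t)|,\qquad g_t\ge-(l-1)\|\Delta_t\|_2,\qquad\|g_t\|_2\to0.\tag{4}$$
Since $g_t$ may take negative values, $\Lambda_t$ need not be a Bernstein function. The next two lemmas show that this defect disappears in the limit.

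**Lemma 1.** *For small $|t|$ we have $v(t)\ge0$. For each $\lambda>0$, as $t\to0$,*
$$\big(\min(1,\lambda)-o(1)\big)v(t)\le\Lambda_t(\lambda)\le\big(\max(1,\lambda)+o(1)\big)v(t).$$

*Proof.* Fix $L\ge2$, let $0\le\lambda\le L$, and take $|t|$ so small that $g_t\ge-1$. Constants $C$ depend only on $L$ and $l$. Put
$$w_t:=\mathbb E(1-e^{-g_t})^2=2\Lambda_t(1)-\Lambda_t(2),\qquad r:=\frac{e^{-\lambda g_t}}{\mathbb Ee^{-\lambda g_t}}-1.$$
By (4), $w_t\to0$. Since $|1-e^{-\lambda y}|\le C|1-e^{-y}|$ for $y\ge-1$, we get $\|r\|_2^2\le Cw_t\le1$ for small $|t|$.

Now use $\Delta_t\ge0$ and $\mathbb Er=0$. Expanding the product below, and applying the Cauchy–Schwarz inequality to the terms with at least two factors $r$, gives
$$0\le\mathbb E\Big[\Delta_t(\mathbf X)\prod_{i=1}^l(1+r(X_i))\Big]\le\mathbb E\Delta_t+l\,\mathbb E[d_tr]+2^l\|\Delta_t\|_2\|r\|_2^2.$$
The first two terms on the right add up to $\mathbb E[g_t(1+r)]=\Lambda_t'(\lambda)/\mathbb Ee^{-\lambda g_t}$. Therefore
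$$\Lambda_t'(\lambda)\ge-C\|\Delta_t\|_2\,w_t,\qquad0\le\lambda\le L.\tag{5}$$

Integration over $[1,2]$ yields $w_t\le v(t)+C\|\Delta_t\|_2w_t$. Thus $0\le w_t\le2v(t)$ for small $|t|$, and the right side of (5) is at least $-o(1)v(t)$. This proves the upper bound for $\lambda\le1$ and the lower bound for $\lambda\ge1$. The other two bounds hold because $\Lambda_t$ is concave and $\Lambda_t(0)=0$. ∎

In the next two statements, $(n,t)$ runs through any sequence with $n\to\infty$ and $t\to0$, where $t$ has a constant sign $\pm$. Put $G_n:=\sum_{i\le n}g_t(X_i)$.

**Lemma 2.** *The sequence $(n\Lambda_t)$ has a subsequence converging to an element of $\overline{\mathcal B}$. If $n\Lambda_t\to\Psi$, then $G_n\to\xi_1^\Psi$ in distribution in $[-\infty,\infty]$.*

*Proof.* If $nv(t)\to\infty$, then $n\Lambda_t\to\infty$ by Lemma 1. In that case $\mathbb Ee^{-G_n}=(1-v(t))^n\to0$, so $G_n\to\infty$ in probability.

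Otherwise, pass to a subsequence along which $nv(t)$ is bounded. By Lemma 1 the concave functions $n\Lambda_t$ are pointwise bounded. A further subsequence converges on $(0,\infty)$ by [12, Theorem 10.9], and its limit $\Psi$ is finite and non-negative. For $s,\lambda>0$,
$$\mathbb E\exp(-\lambda G_{\lfloor sn\rfloor})=(1-\Lambda_t(\lambda))^{\lfloor sn\rfloor}\to e^{-s\Psi(\lambda)}.$$
The same relation at $2\lambda$ gives uniform integrability. Every weak limit point of $G_{\lfloor sn\rfloor}$ therefore has Laplace transform $e^{-s\Psi}$. Since this transform is bounded by $1$, the limit law is carried by $[0,\infty]$. Thus $e^{-s\Psi}$ is completely monotone for all $s>0$, which means that $\Psi\in\mathcal B$ [13, Theorem 3.7]. The case $s=1$ gives the second assertion. ∎

**Theorem 3.** *If $n\Lambda_t\to\Psi\in\overline{\mathcal B}$, then*
$$H_n(m+t)\to\mathbb P(T\le\pm\xi_1^\Psi)=p_-\pm Q_\pm(\Psi).$$

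*Proof.* Convexity gives
$$\{D^+U_n(m+t)>0\}\subseteq\{m_n\le m+t\}\subseteq\{D^+U_n(m+t)\ge0\}.$$
With $T_n:=-n\mathbb U_n[K]$ we have $nD^+U_n(m+t)=-T_n\pm n\mathbb U_n[\Delta_t]$. In the Hoeffding decomposition of $n\mathbb U_n[\Delta_t]$, the constant and linear terms add up to $G_n$. The remainder has second moment at most
$$n^2\sum_{c=2}^l\binom lc^2\binom nc^{-1}\|\Delta_t\|_2^2\to0.$$
As $T$ has no atoms, it suffices to prove that $(T_n,G_n)\to(T,\xi_1^\Psi)$ in distribution.

Let $e_j$ be orthonormal eigenfunctions belonging to the $\mu_j$. They are centered because $K_1=0$. Put $Z_{nj}:=n^{-1/2}\sum_{i\le n}e_j(X_i)$. Up to a term tending to zero in $L^2$,
$$T_n=\frac1{n-1}\sum_j\mu_j\sum_{i\ne k}e_j(X_i)e_j(X_k).$$
The terms with $j>N$ have total variance at most $4\sum_{j>N}\mu_j^2$. The others add up to $\sum_{j\le N}\mu_j(Z_{nj}^2-1)+o_{\mathbb P}(1)$. This is the classical proof that $T_n\to T$ [14, Section 5.5.2], and it settles the case $\Psi=\infty$.

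For $\Psi\in\mathcal B$ it remains to show that $(Z_{n1},\ldots,Z_{nN})$ and $G_n$ are asymptotically independent. We prove that, for centered $\phi\in L^2(P)$ and $\lambda>0$,
$$\Big(\mathbb E\,e^{i\phi/\sqrt n-\lambda g_t}\Big)^n\to\exp\big(-\tfrac12\|\phi\|_2^2-\Psi(\lambda)\big).\tag{6}$$
This identifies every joint limit law on $\mathbb R^N\times[0,\infty)$. Its part on $\mathbb R^N\times\{\infty\}$ is then fixed by the Gaussian marginal.

We have
$$\mathbb E\,e^{i\phi/\sqrt n-\lambda g_t}=\mathbb E\,e^{i\phi/\sqrt n}-\Lambda_t(\lambda)+\mathbb E\big[(1-e^{i\phi/\sqrt n})(1-e^{-\lambda g_t})\big].$$
For $0<\varepsilon\le1$, the modulus of $n$ times the last term is at most
$$\|\phi1_{\{|g_t|>\varepsilon\}}\|_2\big(2n\Lambda_t(\lambda)-n\Lambda_t(2\lambda)\big)^{1/2}+\lambda e^\lambda\|\phi\|_2\big(n\mathbb E[g_t^2;|g_t|\le\varepsilon]\big)^{1/2}.$$
The first summand tends to zero by (4). For the second, use $|y|\le2\varepsilon|1-e^{-y/\varepsilon}|$ for $|y|\le\varepsilon$. Since $\Psi$ is increasing and concave,
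$$\limsup n\mathbb E[g_t^2;|g_t|\le\varepsilon]\le4\varepsilon^2\big(2\Psi(1/\varepsilon)-\Psi(2/\varepsilon)\big)\le4\varepsilon\Psi(1).$$
Letting $\varepsilon\downarrow0$ proves (6). ∎

The following properties of $Q_\pm$ are proved in the Appendix.

**Lemma 3.** *Let $(Q,p)$ be $(Q_+,p_+)$ or $(Q_-,p_-)$.*

*(a) $Q(\infty)=p$, and $Q(\Psi)=0$ if and only if $\Psi=0$. For $\Psi\in\mathcal B\setminus\{0\}$, the map $s\mapsto Q(s\Psi)$ is continuous and increasing, with limits $0$ at $0$ and $p$ at $\infty$.*

*(b) For $0<u\le p$, $\ \inf\{Q(s\Psi):Q(\Psi)\ge u\}\to p$ as $s\to\infty$.*

*(c) For $s>0$, $\ Q(s\Psi)/Q(\Psi)\to s$ along every sequence of non-zero exponents with $Q(\Psi)\to0$.*

*Proof (first part of Theorem 1).* For $x>0$ put $J_+(x):=H(x)-p_-$ and $J_-(x):=p_--H((-x)-)$. These functions are increasing and right-continuous, with $J_\pm(\infty)=p_\pm$. We omit the sign when an argument applies to both.

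Suppose first that $n,n'\to\infty$ with $n'/n\to1$. Lemma 2 and Theorem 3, applied along subsequences, give
$$H_{n'}(m+a_nx)-H_n(m+a_nx)\to0\qquad\forall\,x\ne0.$$
Hence $(m_{n'}-m)/a_n$ and $(m_{n'}-m)/a_{n'}$ both converge in law to $H$. Since $H$ is not concentrated at $0$, convergence of types yields
$$a_{n'}/a_n\to1.\tag{7}$$
Consequently there is $\varepsilon>0$ such that $1/2\le a_{n'}/a_n\le2$ whenever $n$ is large and $n\le n'\le(1+\varepsilon)n$. Iterating, we see that $a_n/a_{\lfloor sn\rfloor}$ is bounded away from $0$ and $\infty$ for each $s>0$.

Call $(s,\kappa)$ *admissible* if $\kappa$ is a limit point of $a_n/a_{\lfloor sn\rfloor}$. Fix such a pair, and let $x$ and $\kappa x$ be continuity points of $J$. Choose a subsequence along which $a_n/a_{\lfloor sn\rfloor}\to\kappa$ and $n\Lambda_{\pm a_nx}$ converges to some $\Psi\in\overline{\mathcal B}$. Theorem 3, for the sample sizes $n$ and $\lfloor sn\rfloor$, gives
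$$J(x)=Q(\Psi),\qquad J(\kappa x)=Q(s\Psi).\tag{8}$$
Here $\Psi$ may depend on $x$, $s$ and $\kappa$. In particular $J\ge0$. We draw three conclusions.

(i) *$J(0+)\in\{0,p\}$.* Suppose $u:=J(0+)\in(0,p)$. For a sufficiently large fixed $s$, (8) and Lemma 3(b) give $J(\kappa x)\ge(u+p)/2$ for arbitrarily small $x$. This is impossible.

(ii) *If $J_+$ or $J_-$ vanishes at a positive point, then $\kappa=1$ for all admissible pairs.* By (8) and Lemma 3(a), $J(x)=0$ is equivalent to $J(\kappa x)=0$, apart from countably many $x$. The positive finite number $\sup\{x:J(x)=0\}$ is therefore invariant under multiplication by $\kappa$.

(iii) *If $\kappa=1$ for all admissible pairs, then $J_\pm$ takes only the values $0$ and $p_\pm$.* Let $s\to\infty$ in (8) and use Lemma 3(b).

**Case 1:** Both functions $J_\pm$ take values in $\{0,p_\pm\}$. Then $H$ is in class 4. One of $c_1,c_2$ is positive, so $(a_n)$ is slowly varying by (ii).

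**Case 2:** One of the two functions, say $J$, takes a value in $(0,p)$. Then $J(0+)=0$ by (i), and $J>0$ on $(0,\infty)$ by (ii) and (iii). Lemma 3(c), (8) and right-continuity show that
$$\lim_{x\downarrow0}\frac{J(\kappa x)}{J(x)}=s\qquad\text{for every admissible }(s,\kappa).\tag{9}$$

Fix an admissible pair $(2,\kappa_2)$. Monotonicity of $J$ forces $\kappa_2>1$. For any admissible $(s,\kappa)$ and any integers $i,k$, (9) gives $J(\kappa^i\kappa_2^{-k}x)/J(x)\to s^i2^{-k}$. Thus
$$i\log\kappa\ge k\log\kappa_2\quad\Longrightarrow\quad i\log s\ge k\log2.$$
It follows that $\kappa=s^{1/\alpha}$, where $\alpha:=\log2/\log\kappa_2$. Since $\kappa$ was an arbitrary limit point,
$$a_n/a_{\lfloor sn\rfloor}\to s^{1/\alpha}\qquad\forall\,s>0.\tag{10}$$

Now let $\Psi_\pm$ be any limit point of $(n\Lambda_{\pm a_n})$. By Theorem 3 and (10),
$$J_\pm(s^{1/\alpha})=Q_\pm(s\Psi_\pm)$$
for all but countably many $s>0$, and then for all $s>0$ by right-continuity. Neither exponent is zero, because $J_\pm(\infty)=p_\pm$. They are not both infinite, because we are in Case 2. Hence $H$ is in class 1, 2 or 3.

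By Lemma 3(a), the four classes are distinguished by the half-lines on which $H$ takes infinitely many values, so they are disjoint. In any representation of $H$ with $\Psi_\pm$ finite, Lemma 3(c) shows that $J_\pm$ is regularly varying at zero with index $\alpha$. Thus $H$ determines $\alpha$. ∎

*Proof (converse part of Theorem 1).* Start from the given $P$ and $K$. Attach to each observation an independent copy of a pair of increasing, right-continuous, square integrable processes $\eta^\pm(u)$, $u\ge0$, with $\eta^\pm(0)=0$ and no fixed discontinuities. On the enlarged sample space define
$$h(\cdot,t):=tK(\mathbf x)+\frac1l\sum_{i=1}^l\int_0^{|t|}\eta_i^{\operatorname{sign}t}(u)\,du+(|t|-1)_+^2.\tag{11}$$
This function is convex and coercive in $t$. It satisfies our assumptions with $m=0$ and the same eigenvalues. For $0<u<1$ we have $g_{\pm u}=\eta^\pm(u)$ almost surely.

Suppose $\Psi_\pm$ has the form (1). Take a Poisson process $\{(r_k,y_k)\}$ on $(0,\infty)\times(0,\infty]$ with intensity $dr\,\nu(dy)$, and put
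$$\eta^\pm(u):=bu^\alpha+\sum_{r_k\le u^\alpha}\min(y_k,r_k^{-1/4}).$$
For $q=1,2$ we have $\int\min(y,r^{-1/4})^q\,\nu(dy)\le C\max(1,r^{-1/2})$, so $\eta^\pm(u)$ is square integrable. By the exponential formula and monotone convergence,
$$-\log\mathbb Ee^{-\lambda\eta^\pm(u)}=b\lambda u^\alpha+\int_0^{u^\alpha}\!\!\int\big(1-e^{-\lambda\min(y,r^{-1/4})}\big)\nu(dy)\,dr\sim u^\alpha\Psi_\pm(\lambda)$$
as $u\downarrow0$. If $\Psi_\pm=\infty$, take $\eta^\pm(u):=u^{\alpha/2}$. In classes 1–3 this gives (3) with $a_n=n^{-1/\alpha}$.

In class 4, (3) holds for $\eta^-(u):=ue^{-c_1/u}$, $\eta^+(u):=ue^{-c_2/u}$ and $a_n=1/\log n$. In all cases Theorem 3 yields (2). ∎

## 3 Domains of attraction of the four classes

We first ask how much the limit law reveals about the subordinators. The answer, proved in the Appendix, depends on the parity of the multiplicities of the eigenvalues.

**Proposition 4.** *(a) Under $\sim_\pm$, each of $0$ and $\infty$ is equivalent only to itself.*

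*(b) If* (S$_\pm$) *holds, then $\Psi\sim_\pm\Theta$ implies $\Psi=\Theta$.*

*(c) If $\sum_j|\mu_j|<\infty$ and* (S$_\pm$) *fails, there are distinct $\Psi,\Theta\in\mathcal B$ with $\Psi\sim_\pm\Theta$.*

**Lemma 4.** *Suppose (2) holds with $H$ in one of the four classes. Let $n\to\infty$ and $t/a_n\to x\in C_H\setminus\{0\}$ along some sequence. Then every limit point $\Theta$ of $(n\Lambda_t)$ satisfies $\Theta\sim_{\operatorname{sign}x}\delta(x)$.*

*Proof.* By Theorem 1, $a_n/a_{\lfloor sn\rfloor}\to\kappa(s)$, where $\kappa(s)=s^{1/\alpha}$ in classes 1–3 and $\kappa(s)=1$ in class 4. In either case $\kappa(s)x\in C_H$. Let $\pm$ be the sign of $x$. Theorem 3 with sample size $\lfloor sn\rfloor$ gives
$$Q_\pm(s\Theta)=J_\pm(\kappa(s)|x|)=Q_\pm(s\delta(x))\qquad\forall\,s>0.\qquad∎$$

*Proof of Theorem 2.* Necessity in (a) is Lemma 4. Sufficiency follows from Lemma 2 and Theorem 3 by the subsequence criterion. Part (b) follows from (a), Lemma 2 and Proposition 4(a),(b). ∎

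Write $(P,h)\in\mathcal D(H)$ if (2) holds for some positive null sequence.

**Theorem 5.** *Let $H$ be in class 1 or 3, and assume the spectral conditions of Theorem 2(b). Then $(P,h)\in\mathcal D(H)$ if and only if $v(t)>0$ for small $t>0$ and, as $t\downarrow0$,*
$$\frac{v(ut)}{v(t)}\to u^\alpha\quad\forall\,u>0,\qquad\quad\frac{\Lambda_{\pm t}(\lambda)}{v(t)}\to\frac{\Psi_\pm(\lambda)}{\Psi_+(1)}\quad\forall\,\lambda>0.\tag{12}$$
*The normalizing sequences are then exactly the positive null sequences with $nv(a_n)\to\Psi_+(1)$. For class 2 the same holds with $v(-\,\cdot)$ in place of $v$ and $\Psi_-(1)$ in place of $\Psi_+(1)$.*

*Proof.* Sufficiency: The function $v$ is measurable, because $D^+h$ is right-continuous in $t$ and hence jointly measurable. It is regularly varying at zero with positive index. By [2, Theorem 1.5.12] there is a null sequence with $nv(a_n)\to\Psi_+(1)$. For any such sequence, (12) implies (3).

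Necessity: For small $t>0$ let $n=n(t):=\max\{k:a_k\ge t\}$. Then $a_{n+1}<t\le a_n$, so $t/a_n\to1$ by (7). Lemmas 2 and 4 and Proposition 4 give
$$n(t)\Lambda_{\pm ut}\to u^\alpha\Psi_\pm\qquad\forall\,u>0.$$
Taking quotients proves (12). The condition on $(a_n)$ is (3) at $x=\lambda=1$. Class 2 is treated in the same way. ∎

**Remark 1.** If $\sum|\mu_j|<\infty$, the spectral conditions in Theorem 2(b) cannot be weakened. Indeed, take $\Psi$ and $\Theta$ from Proposition 4(c), represent $H$ by $\Psi$, and build (11) from $\Theta$. Then (2) holds and (3) fails. When $\sum|\mu_j|=\infty$ and (S$_\pm$) fails, we do not know whether $\sim_\pm$ is equality. Theorem 2(a) still applies.

**Remark 2.** The loss of information can be drastic. For the eigenvalues $\frac12,\frac12,-\frac12,-\frac12$, the variable $T$ has the Laplace distribution and $Q_\pm(s\Psi)=\frac12(1-e^{-s\Psi(1)})$. Classes 1–3 then consist of laws with Weibull tails, and the criterion of Theorem 2(a) reduces to (3) at the single point $\lambda=1$.

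## 4 Asymptotics with rate $n$

Put $\omega(y):=\min(|y|,y^2)$ and consider the Lindeberg-type condition
$$\mathbb E\,\omega(d_t)=o(|V(m+t)|),\qquad t\to0.\tag{L}$$
For each fixed $\lambda>0$, this condition is equivalent to
$$\Lambda_t(\lambda)=(\lambda+o(1))|V(m+t)|.\tag{13}$$
Indeed, $\lambda|V(m+t)|-\Lambda_t(\lambda)=\mathbb E[e^{-\lambda g_t}-1+\lambda g_t]$ lies between two positive multiples of $\mathbb E\omega(g_t)$ as soon as $g_t\ge-1$. The difference $g_t-ld_t$ is a constant of order $|V(m+t)|$, and $\omega(y+z)\le4\omega(y)+4\omega(z)$. So $g_t$ can be replaced by $d_t$.

Under (L), all finite limit exponents are therefore linear. If $V'(m)>0$, a formal expansion suggests the limit $T/V'(m)$ at rate $n$. The next result says exactly when this is correct. It needs no spectral condition.

**Proposition 6.** *Suppose $V$ is differentiable at $m$ with $c:=V'(m)>0$. Then $n(m_n-m)\to T/c$ in distribution if and only if* (L) *holds.*

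*Proof.* Sufficiency follows from (13) and Theorem 3.

For necessity, let $t\to0$ with constant sign, say positive, and put $n=\lfloor1/t\rfloor$. Let $\Psi$ be a limit point of $(n\Lambda_t)$ and write $\xi=\xi^\Psi$. From $1-e^{-y}\le y$ we obtain $\Psi(\lambda)\le c\lambda$, hence $\mathbb E\xi_1\le c$. By Lemma 4,
$$\mathbb P(T>\xi_s)=\mathbb P(T>cs)\qquad\forall\,s>0.$$
For $\tau:=\inf\{s\ge0:\xi_s\ge T\}$, integration over $s$ gives $\mathbb E\tau=\mathbb ET^+/c$. Wald's identity now yields
$$\mathbb ET^+\le\mathbb E\xi_\tau=\mathbb E\xi_1\,\mathbb E\tau\le\mathbb ET^+.$$
Thus $\mathbb E\xi_1=c$ and $\xi_\tau=T^+$ almost surely.

Suppose $\xi$ had jumps larger than some $\varepsilon>0$. By Lemma 5 in the Appendix, $\mathbb P(\varepsilon'<T<\varepsilon)>0$ for some $\varepsilon'\in(0,\varepsilon)$. With positive probability the first such jump occurs while $\xi\le\varepsilon'$. By independence, $\mathbb P(\xi_\tau>T^+)>0$, a contradiction.

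Hence $\Psi(\lambda)=c\lambda$ for every limit point. This proves (13), and so (L). ∎

## 5 Examples in statistics

In the first two examples the data are real, continuously distributed and symmetric about zero. We take $h(x,y,t)=|t-k(x,y)|$, so that $m_n$ is a median of the values $k(X_i,X_j)$, $i<j$. Both kernels are odd in each variable and have the sign of $xy$. Consequently $m=0$ and, almost everywhere,
$$K(x,y)=-\operatorname{sign}(x)\operatorname{sign}(y),\qquad d_t(x)=\mathbb P(|k(x,X_2)|\le|t|).$$
All our assumptions hold, and $T=Z^2-1$ with $Z$ standard normal.

**Example 1 (median of products).** Let $k(x,y)=xy$ and let the data be uniform on $[-1,1]$. For $0<|t|<1$,
$$d_t(x)=\min(1,|t|/|x|),\qquad|V(t)|=|t|\big(1+\log(1/|t|)\big),\qquad\mathbb Ed_t^2\le2|t|.$$
Condition (L) holds, and Theorem 3 gives
$$(n\log n)\,m_n\xrightarrow{\mathcal D}Z^2-1.$$

**Example 2 (a Poisson subordinator).** Consider the kernel
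$$k(x,y)=|x+y|-|x-y|=2\operatorname{sign}(xy)\min(|x|,|y|),$$
which compares a sample with its mirror image. Let the data have a density $\varphi$ that is continuous and positive at zero. Put $q:=\mathbb P(|X_1|\le|t|/2)\sim\varphi(0)|t|$.

Then $d_t=1$ with probability $q$, and $d_t=q$ otherwise. Hence $|V(t)|=2q-q^2$ and $V'(0)=2\varphi(0)>0$, but (L) fails. The function $g_t$ equals $2-2q+q^2$ with probability $q$, and $q^2$ otherwise. Therefore
$$\Lambda_t(\lambda)\sim\varphi(0)|t|\,(1-e^{-2\lambda}).$$
Both subordinators are Poisson processes with jumps of size $2$. If $\Gamma_1,\Gamma_2,\ldots$ are the arrival times of a unit-rate Poisson process independent of $Z$, then
$$n\,m_n\xrightarrow{\mathcal D}\frac{\operatorname{sign}(Z^2-1)}{\varphi(0)}\,\Gamma_{\lceil|Z^2-1|/2\rceil}.$$
The formal expansion predicts $(Z^2-1)/(2\varphi(0))$, which is bounded below. The true limit has an exponential left tail.

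**Example 3 (one mean function, many rates).** Let $1<\alpha<2$, and let $R$ satisfy $\mathbb P(R\le u)=u^\alpha$ on $[0,1]$. In (11) take
$$\eta^\pm(u)=\alpha^{-1}R^{1-\alpha}1_{\{R\le u\}}.$$
These variables are square integrable because $\alpha<2$. For every such $\alpha$ we have $V(t)=t$ on $(-1,1)$, whereas $\Lambda_t(\lambda)\sim|t|^\alpha$. The limiting subordinators stay at zero until they are killed. Thus
$$n^{1/\alpha}m_n\xrightarrow{\mathcal D}\operatorname{sign}(T)\,E^{1/\alpha},$$
where $E$ is standard exponential and independent of $T$. With $V$ and the score $K$ held fixed, every rate $n^\beta$ with $1/2<\beta<1$ occurs. No criterion based on $V$ and $K$ alone can therefore describe the domains of attraction.

## 6 Appendix

By replacing $T$ with $-T$, it is enough to treat the sign $+$. Put $f(y):=\mathbb P(0<T\le y)$ for $y\in[0,\infty]$. This function is continuous, and $Q(\Psi):=Q_+(\Psi)=\mathbb Ef(\xi_1^\Psi)$.

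**Lemma 5.** *The function $f$ is positive on $(0,\infty]$ and regularly varying at zero with index $1$.*

*Proof.* If the list of eigenvalues is $\mu,-\mu$, then $T$ has the law of $2\mu Z_1Z_2$. Its density is asymptotic to a positive multiple of $\log(1/|y|)$ at zero, and the claim follows.

In all other cases $T$ has a density that is continuous at zero. With at least three eigenvalues, the characteristic function is integrable. With one or two, the density of $\sum\mu_jZ_j^2$ is continuous away from zero, and $\sum\mu_j\ne0$.

To see that the density is positive at zero, write $T=\mu_1(Z_1^2-1)+R$. The first summand has a lower semicontinuous density $f_1$, which is positive on an open half-line containing zero. Since $R$ is centered, $-R$ lies in this half-line with positive probability. Fatou's lemma gives $\liminf_{y\to0}\mathbb Ef_1(y-R)\ge\mathbb Ef_1(-R)>0$. ∎

*Proof of Lemma 3.* We have $\mathbb E\exp(-\xi_1^\Psi)=e^{-\Psi(1)}$. So $\Psi(1)\to0$ implies $Q(\Psi)\to0$, and $\Psi(1)\to\infty$ implies $Q(\Psi)\to p_+$. This proves (b). Together with Lemma 5 and the stochastic continuity of subordinators, it also proves (a).

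For (c), fix $\varepsilon>0$. We claim that there is $\varepsilon'>0$ such that
$$|f(y+z)-f(y)-f(z)|\le\varepsilon f(z)\qquad\text{if }0\le y\le z\le\infty,\ y\le\varepsilon'.$$
By Lemma 5 and monotonicity, $f(uz)/f(z)\to u$ uniformly in $u\in[0,2]$ as $z\downarrow0$. This gives the claim for $z$ below some $z_0>0$. For $z\ge z_0$ it follows from $f(z_0)>0$ and the uniform continuity of $f$.

Hence, for all $y,z\in[0,\infty]$,
$$|f(y+z)-f(y)-f(z)|\le\varepsilon\big(f(y)+f(z)\big)+f(\varepsilon')^{-2}f(y)f(z).$$
Insert independent copies of $\xi_k^\Psi$ and $\xi_1^\Psi$ and take expectations:
$$|Q((k+1)\Psi)-Q(k\Psi)-Q(\Psi)|\le\varepsilon\big(Q(k\Psi)+Q(\Psi)\big)+f(\varepsilon')^{-2}Q(k\Psi)Q(\Psi).$$
Induction proves (c) for integers $s$. Applying this to $\Psi/k$ gives rational $s$, and monotonicity gives all $s>0$. ∎

For Proposition 4 we study the singularities of
$$N(z):=\frac1z\prod_je^{-\mu_jz}(1-2\mu_jz)^{-1/2}.$$
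Integration around the branch points of such products goes back to Smirnov's work on the $\omega^2$-distribution [15]. For the recovery of Laplace exponents from passage times in a different setting, see Vidmar [17].

Let $\gamma_1<\gamma_2<\cdots$ be the distinct values of $1/(2\mu_j)$ with $\mu_j>0$, and let $k_i$ be their multiplicities. Suppose for now that there is at least one. Since $\sum\mu_j^2<\infty$, the function $N$ is holomorphic on $\{\operatorname{Re}z>0\}\setminus[\gamma_1,\infty)$. It equals $\mathbb Ee^{zT}/z$ for $0<\operatorname{Re}z<\gamma_1$.

In each strip $0<\operatorname{Re}z\le w_1$,
$$N(z)=O(|z|^{-3/2})\qquad\text{as }|\operatorname{Im}z|\to\infty.\tag{14}$$
Indeed, a factor of the product with $4|\mu_j|w_1\le1$ has modulus at most $\exp(C\mu_j^2w_1^2)$, and each single factor is $O(|\operatorname{Im}z|^{-1/2})$.

For $\Psi\in\mathcal B$ and real $q$ put
$$F_\Psi(q):=\int_0^\infty e^{qs}\,\mathbb P(T>\xi_s^\Psi)\,ds\in(0,\infty].$$
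This function depends only on the equivalence class of $\Psi$.

**Lemma 6.** *Let $\Psi\in\mathcal B$ be non-constant. There is a real-analytic function $A_\Psi$ on $(0,\infty)$ such that*
$$F_\Psi(\Psi(w))\Psi'(w)=N(w)+A_\Psi(w),\qquad0<w<\gamma_1.$$
*In particular, $\Psi(\gamma_1)=\sup\{q:F_\Psi(q)<\infty\}$.*

*Proof.* By (1), $\Psi'>0$ on $(0,\infty)$, and $\Psi$ extends holomorphically to $\operatorname{Re}z>0$ with
$$\operatorname{Re}\Psi(z)\ge\Psi(\operatorname{Re}z),\qquad|\Psi(z)|\le C(1+|z|).\tag{15}$$
Let $0<w_0<w<c<\gamma_1<w_1$. Fourier inversion gives
$$\mathbb P(T>y)=\frac1{2\pi i}\int_{\operatorname{Re}z=c}e^{-zy}N(z)\,dz.$$
By (14), (15) and Fubini's theorem,
$$F_\Psi(\Psi(w))=\frac1{2\pi i}\int_{\operatorname{Re}z=c}\frac{N(z)}{\Psi(z)-\Psi(w)}\,dz.$$

Choose $\varepsilon>0$ so that $\operatorname{Re}\Psi'>0$ on the rectangle $[w_0,w_1]+i[-\varepsilon,\varepsilon]$. As the rectangle is convex, $\Psi$ is injective on it. Let $\mathcal C$ be the polygonal path through
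$$w_1-i\infty,\quad w_1-i\varepsilon,\quad w_0-i\varepsilon,\quad w_0+i\varepsilon,\quad w_1+i\varepsilon,\quad w_1+i\infty.$$
Move the parts $|\operatorname{Im}z|\ge\varepsilon$ of the line of integration to $\operatorname{Re}z=w_1$. By (15), no pole is crossed. Then move the middle part to $\operatorname{Re}z=w_0$, which crosses only the simple pole $z=w$. We obtain
$$F_\Psi(\Psi(w))=\frac{N(w)}{\Psi'(w)}+\frac1{2\pi i}\int_{\mathcal C}\frac{N(z)}{\Psi(z)-\Psi(w)}\,dz.$$

For every $w\in(w_0,w_1)$, the point $\Psi(w)$ has positive distance from $\Psi(\mathcal C)$. This follows from (15) on the two rays and from injectivity on the rest. The last integral is therefore analytic in $w\in(w_0,w_1)$. Letting $w_0\downarrow0$ and $w_1\uparrow\infty$ defines $A_\Psi$. The final assertion holds because $N(w)\to\infty$ as $w\uparrow\gamma_1$. ∎

*Proof of Proposition 4.* Part (a) is immediate from Lemma 3(a).

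(b) Assume (S$_+$), and suppose that $\Psi\ne\Theta$ are equivalent. By (a), both are finite and non-zero.

If $\Theta\equiv c$ is constant, then $F_\Theta(q)=p_+/(c-q)$ for $q<c$. So $\Psi$ cannot be another constant. By Lemma 6, $N=p_+\Psi'/(c-\Psi)-A_\Psi$ then continues meromorphically along $(0,\infty)$ with a single, simple pole. Hence $k_1=2$ and there is no $\gamma_2$. This contradicts (S$_+$).

We may thus assume that both exponents are non-constant. Lemma 6 gives $\Psi(\gamma_1)=\Theta(\gamma_1)$. The map $\chi:=\Theta^{-1}\circ\Psi$ is analytic, with positive derivative, on the open interval $I:=\{w>0:\Psi(w)\in\Theta((0,\infty))\}$, and it fixes $\gamma_1$. Applying Lemma 6 to both exponents yields
$$N(\chi(w))\chi'(w)-N(w)=A_\Psi(w)-A_\Theta(\chi(w))\chi'(w),\qquad w\in I,\ w<\gamma_1.\tag{16}$$
The right side is analytic on all of $I$. We prove by induction on $i$:
$$k_i\text{ is even, and }\Psi-\Theta\text{ has a zero of order at least }k_i/2\text{ at }\gamma_i.\tag{17}$$

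Assume (17) for all smaller indices. Then $N$ continues meromorphically along $(0,\gamma_i)$. For small $u>0$,
$$N(\gamma_i-u)=u^{-\rho}B(u),\qquad\rho:=k_i/2,$$
where $B$ is analytic near zero and $B(0)\ne0$.

First we check that $\Psi(\gamma_i)=\Theta(\gamma_i)$, which is known for $i=1$. Suppose $i>1$ and $\Psi(\gamma_i)<\Theta(\gamma_i)$. Then $\gamma_i\in I$ and $\gamma_{i-1}<\chi(\gamma_i)<\gamma_i$. By continuation, (16) holds on $I\cap(0,\gamma_i)$ as an identity of meromorphic functions. Its left side is unbounded as $w\uparrow\gamma_i$, whereas its right side is bounded. The opposite inequality is excluded by exchanging $\Psi$ and $\Theta$.

So $\chi(\gamma_i)=\gamma_i$, and again (16) continues to $I\cap(0,\gamma_i)$. Put $\theta(u):=\gamma_i-\chi(\gamma_i-u)$. Since $\Psi\ne\Theta$,
$$\theta(u)=u+\beta u^r+O(u^{r+1})$$
for some integer $r\ge1$ and some $\beta\ne0$. At $w=\gamma_i-u$, the left side of (16) equals
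$$u^{-\rho}\Big[(\theta(u)/u)^{-\rho}B(\theta(u))\theta'(u)-B(u)\Big]=u^{r-1-\rho}\big(C_0+O(u)\big),$$
where
$$C_0=\begin{cases}B(0)\big((1+\beta)^{1-\rho}-1\big),&r=1,\\ B(0)\,\beta\,(r-\rho),&r\ge2.\end{cases}$$
Either $r=\rho$ or $C_0\ne0$. In the second case, analyticity forces $r-1-\rho$ to be a non-negative integer. In both cases $\rho$ is an integer and $r\ge\rho$. Since $\Psi-\Theta=\Theta\circ\chi-\Theta$ has a zero of order $r$ at $\gamma_i$, (17) follows.

By (15), $(\Psi(z)-\Theta(z))/(1+z)$ is a non-zero bounded holomorphic function on the right half-plane. Its zeros $z_k$ satisfy the Blaschke condition $\sum\operatorname{Re}z_k/(1+|z_k|^2)<\infty$ [5, Chapter 11]. With (17) this gives
$$\sum_{\mu_j>0}\mu_j=\sum_i\frac{k_i}{2\gamma_i}<\infty.$$
As all $k_i$ are even, this contradicts (S$_+$).

(c) Now all $k_i$ are even, and the list of the $\gamma_i$ may be empty. We can write $T=W-R+c$, where $c$ is a constant and $W,R\ge0$ are independent. Pairing equal positive eigenvalues, we see that $W$ is a sum of independent exponential variables in which the rate $\gamma_i$ occurs $k_i/2$ times. Because $\sum k_i/\gamma_i<\infty$, the function
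$$\frac1{1+z}\cdot\frac{1-z}{1+z}\prod_i\Big(\frac{1+\gamma_i-z}{1+\gamma_i+z}\Big)^{k_i/2}$$
is a non-zero element of the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem [5, Chapter 11], it is the Laplace transform of a real function in $L^2(0,\infty)$.

Multiply that function by $e^{-u}$ and shift it to the right by $|c|$. We obtain a non-zero integrable function $\sigma$, supported in $[|c|,\infty)$, whose Laplace transform vanishes at $0$ and has a zero of order $k_i/2$ at each $\gamma_i$.

Let $W_M$ be a finite partial sum of $W$. On $[0,\infty)$, its tail function is a linear combination of the functions $y^re^{-\gamma_iy}$ with $0\le r<k_i/2$. Conditioning on $R$ therefore gives
$$\int\mathbb P(W_M>y+u-c+R)\,\sigma(u)\,du=0\qquad\forall\,y\ge0.$$
Letting $W_M\uparrow W$, we get
$$\int\mathbb P(T>y+u)\,\sigma(u)\,du=0\qquad\forall\,y\ge0.\tag{18}$$

The positive and negative parts of $\sigma$ have equal mass. Take them as the Lévy densities of two compound Poisson subordinators. These have the same jump rate and different exponents. By (18), the jumps of the first can be replaced one at a time by jumps of the second without changing $\mathbb P(T>\xi_s)$. The two exponents are therefore equivalent. ∎
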